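# APPROXIMATE GENERALIZED PROXIMAL POINT ALGORITHMS: THE CRITICAL DIMENSION AND A LOGARITHMIC LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a continuous inf-compact function $f$ over $\mathbb R^n$, $n\ge2$, by the scheme in which $x^{k+1}$ minimizes
$$f(y)+\Psi(x^k,y)$$
up to an error $\epsilon$. Suppose that the iterates stay in a ball on which $\Psi(x,y)$ is comparable to $\|x-y\|^p$, $p>1$. We show that the limiting proximal residual, in the worst case over $f$ and the iterates, has exact order $\epsilon^{1-n/p}$ if $p>n$, $(\log 1/\epsilon)^{-n}$ if $p=n$, and $1$ if $p<n$. For $\Psi=\|x-y\|^p$, errors $\epsilon_k\to0$ guarantee stationary accumulation points for every $f$ if and only if $p\ge n$ or $\sum\epsilon_k<\infty$. For the quadratic method with constant relaxation, a theorem of Chrétien and Hero is therefore true in the plane and false in every higher dimension. We also obtain a sharp quantitative Morse–Sard theorem at the critical smoothness $C^{n-1,1}$, and apply it to EM algorithms with inexact M-steps.

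**Keywords:** proximal point algorithm, nonsummable errors, lower bounds, Morse–Sard theorem, EM algorithm

**AMS:** 90C26, 90C30, 65K05, 58C25

## 1. Introduction.

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $n\ge2$ and $f$ is continuous and inf-compact. Chrétien and Hero [7] studied proximal methods for (1.1) with a general distance-like function $\Psi$, assuming neither convexity nor differentiability of $f$. Their approximate method accepts any $x^{k+1}$ such that
$$f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le\min_{y\in\mathbb R^n}\{f(y)+\lambda_k\Psi(x^k,y)\}+\epsilon_k.\tag{1.2}$$

Since Rockafellar [13], errors in proximal methods have usually been required to be summable. Theorem 3.9 of [7] asks for much less. It states that accumulation points are stationary whenever $\epsilon_k\to0$, $\lambda_k\to\lambda^*>0$, and $\Psi(x,\cdot)$ is differentiable at $x$. Its proof refers to the exact case, which uses the monotonicity of $f(x^k)$. Approximate iterates need not be monotone.

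We determine how far this statement can be taken. Define the *proximal residual* and the *oscillation* by
$$R(x)=f(x)-\min_y\{f(y)+\Psi(x,y)\},\qquad \Omega=\limsup_k f(x^k)-\liminf_k f(x^k),$$
and put
$$\Theta_p(\epsilon)=\begin{cases}\epsilon^{1-n/p},&p>n,\\ (\log1/\epsilon)^{-n},&p=n,\\ 1,&p<n.\end{cases}$$
For $\lambda_k=1$ and $p>1$, our results are the following.

- Let the iterates stay in a ball on which $\Psi$ is comparable to $\|x-y\|^p$, and let $\epsilon_k\le\epsilon$. The worst values of $\Omega$ and of $\limsup R(x^k)$, over all $f$ and all admissible iterates, have exact order $\Theta_p(\epsilon)$ (Theorems 3.4 and 4.5).
- Let $\Psi=\|x-y\|^p$. If $p\ge n$, vanishing errors suffice for stationarity. If $p<n$, there is a single $C^1$ objective on which *every* nonsummable error sequence permits a nonstationary accumulation point (Theorems 3.5 and 4.7).
- For the quadratic method in the plane, with bounded iterates and a Lipschitz gradient, the worst limiting gradient norm has order $1/\log(1/\epsilon)$ (Corollary 4.6). Guaranteeing a limiting gradient norm $\tau$ thus takes a tolerance exponentially small in $1/\tau$.

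The link between persistent errors and Sard's theorem is well known. A perturbed descent method can climb only through nearly critical values; see Benaïm [3], and [9] for stochastic EM. Whitney's function that is nonconstant on an arc of critical points [16] underlies examples of gradient flows with noncritical chain recurrent points [11]. We use both ideas.

The closest quantitative results need more structure than we assume. For $r$ times differentiable objectives with $r>n$ and gradient errors $\eta$, Tadić and Doucet [15] bound the oscillation of gradient search by $O(\eta^{(r-n)/(r-1)})$, using Yomdin's quantitative Sard theorem [17]. Bolte, Le, Moulines and Pauwels [5] obtain power bounds for semialgebraic objectives.

At the critical exponent $r=n$, Yomdin's estimate gives no decay. The results known to us there are qualitative: Besicovitch and Schoenberg [4] treat functions on plane arcs, Bates [2] treats the class $C^{n-1,1}$, and [6, 10] treat Sobolev classes. Our main tool is a sharp packing inequality (Lemma 3.2). It shows that, on a cube, the values of a $C^{n-1,1}$ function at points where $\|\nabla f\|\le\eta$ have measure $O((\log1/\eta)^{-n})$. This order is optimal over the unit ball of $C^{n-1,1}$ (Theorem 5.1). To our knowledge both estimates are new.

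Section 2 sets out the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 treats near-critical values and EM algorithms. One geometric construction is deferred to the appendix.

We write $B(x,r)$ for closed Euclidean balls and $e_1,\dots,e_n$ for the standard basis. For $q=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$, $\mathrm{Lip}(q)$ is the space of functions whose derivatives up to order $m$ are bounded, those of order $m$ being $\alpha$-Hölder. Its norm is $\|\cdot\|_q$. Thus $\mathrm{Lip}(n)=C^{n-1,1}$. A point $x$ is *stationary* if $f(y)\ge f(x)-o(\|y-x\|)$. For locally Lipschitz $f$ this implies Clarke stationarity, and for $C^1$ functions both mean $\nabla f(x)=0$. The positive constants $c,C$ may change from line to line.

## 2. Approximate Generalized Proximal Point Algorithms.

The following hypotheses apply whenever the algorithm is discussed.

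ASSUMPTIONS 1.
(i) $n\ge2$, and $f$ is continuous and inf-compact.
(ii) $\Psi$ is continuous and nonnegative on $\mathbb R^{2n}$, and $\Psi(x,x)=0$.
(iii) $0\le\lambda_k\le1$ and $\epsilon_k\ge0$.

The next ones are used only where stated.

ASSUMPTIONS 2. There are a closed ball $B$, an exponent $p>1$ and constants $0<a\le b$ such that, for $x,y\in B$,
(i) $\Psi(x,y)\le b\|x-y\|^p$,
(ii) $\Psi(x,y)\ge a\|x-y\|^p$.

DEFINITION 2.1. *An* approximate sequence *is a sequence satisfying (1.2) for all $k\ge1$. It is an* $\epsilon$-sequence *if $\epsilon_k\le\epsilon$ for all large $k$.*

REMARK 1. *Any bounded relaxation sequence satisfies Assumption 1 (iii) after $\Psi$ is rescaled. The functions $\|x-y\|^p$, $p>1$, satisfy every hypothesis placed on $\Psi$ in [7, Theorem 3.9].*

Every approximate sequence satisfies
$$f(x^{k+1})\le f(y)+\Psi(x^k,y)+\epsilon_k\quad\text{for all }y,\tag{2.1}$$
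or equivalently
$$R(x^k)\le f(x^k)-f(x^{k+1})+\epsilon_k.\tag{2.2}$$
We record a standard consequence.

LEMMA 2.2. *Suppose that $\epsilon_k\to0$ and that $f(x^k)$ has a finite limit, as is the case when $\sum\epsilon_k<\infty$. Then every accumulation point $x^*$ satisfies $R(x^*)=0$. It is stationary if $\Psi(x^*,y)=o(\|y-x^*\|)$.*

*Proof.* The function $f$ is bounded below and $f(x^{k+1})\le f(x^k)+\epsilon_k$, so summable errors make $f(x^k)$ converge. Passing to the limit in (2.1) along a subsequence gives $f(x^*)\le f(y)+\Psi(x^*,y)$ for all $y$. □

## 3. Convergence analysis.

An oscillating sequence must cross each intermediate level upwards. We show that the crossing points are far apart, and then count how many such points fit in a ball.

### 3.1. Level crossings and packing.

LEMMA 3.1. *Let $(x^k)$ be an $\epsilon$-sequence, and let $\alpha,\beta$ be real numbers with $\liminf f(x^k)\le\alpha<\beta\le\limsup f(x^k)$. There are an integer $N\ge0$ with $\beta-\alpha\le2(N+1)\epsilon$ and iterates $y_1,\dots,y_N$ with $f(y_i)<\beta$ such that*
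$$\Psi(y_i,y_j)\ge(i-j)\epsilon\qquad(i>j).$$

*Proof.* Put $t_i=\alpha+2i\epsilon$, and let $N$ be the largest integer with $t_N<\beta$. For $1\le i\le N$ there are arbitrarily large $k$ with $f(x^k)<t_i\le f(x^{k+1})$. Choose one with $\epsilon_k\le\epsilon$ and set $y_i=x^k$. By (2.1),
$$t_i\le f(y_j)+\Psi(y_i,y_j)+\epsilon<t_j+\Psi(y_i,y_j)+\epsilon.$$
For $i>j$ this gives $\Psi(y_i,y_j)\ge(2(i-j)-1)\epsilon\ge(i-j)\epsilon$. □

Call a sequence $y_1,\dots,y_N$ in $\mathbb R^n$ *spread* if $\|y_i-y_j\|^n\ge|i-j|$ for all $i,j$. A volume count shows that its diameter is at least $cN^{1/n}$. The next lemma gains a logarithm by applying the Sobolev inequality at every scale.

LEMMA 3.2. *For $n\ge2$ and $N\ge2$, a spread sequence has diameter at least $cN^{1/n}\log N$, where $c$ depends only on $n$.*

*Proof.* Put $\rho_j=2^{j/n}$. Let $A_j>0$ be the infimum of
$$2^{-j}\operatorname{vol}\Big(\bigcup_iB(y_i,\rho_j)\Big)$$
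over all spread sequences of length $2^j$. We first prove that
$$S_m:=\sum_{j=0}^mA_j^{(n-1)/n}\le CA_m.\tag{3.1}$$

*First part: extending the index.* Fix a spread sequence of length $N=2^m$, and define
$$d(x)=\min_i\|x-y_i\|,\qquad G(x)=\min_i\{i+2^n\|x-y_i\|^n\}.$$
Let $i$ attain the minimum in $G(x)$, and let $l$ be any index. Then
$$2^n\|x-y_i\|^n-2^n\|x-y_l\|^n\le l-i\le2^{n-1}\big(\|x-y_i\|^n+\|x-y_l\|^n\big).$$
Comparing the outer terms gives $\|x-y_i\|^n\le3\|x-y_l\|^n$, hence $\|x-y_i\|^n\le3d(x)^n$. The second inequality gives $G(x)\ge l-2^{n-1}\|x-y_l\|^n$. Thus the locally Lipschitz function $G$ satisfies
$$\|\nabla G\|\le Cd^{\,n-1}\ \text{ a.e.},\qquad |G(x)-l|\le2^n\|x-y_l\|^n\ \text{ for all }x,l.\tag{3.2}$$

*Second part: one scale.* Fix $0\le j\le m$, and write $L=2^j$, $\rho=\rho_j$ and $\kappa=2^n+1$. Let $\theta(t)=\min\{1,\max\{0,2-|t|\}\}$. For integers $0\le s<N/L$, set
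$$u_s(x)=\theta\Big(\frac{d(x)}\rho\Big)\,\theta\Big(\frac{G(x)-sL}{\kappa L}\Big).$$
This function is Lipschitz and compactly supported. By (3.2), it equals $1$ on $B(y_l,\rho)$ for $sL<l\le(s+1)L$. These $L$ points form a spread sequence, so $u_s=1$ on a set of volume at least $A_jL$. The Sobolev inequality $\|u\|_{L^{n/(n-1)}}\le C\|\nabla u\|_{L^1}$ yields
$$A_j^{(n-1)/n}\rho^{n-1}\le C\int\|\nabla u_s\|.\tag{3.3}$$

At any point $x$, at most $4\kappa+1$ indices $s$ satisfy $|G(x)-sL|\le2\kappa L$, and the other $u_s$ vanish near $x$. Using (3.2) and $L=\rho^n$, we get, almost everywhere,
$$\sum_s\|\nabla u_s\|\le\frac C\rho\mathbf 1_{\{\rho\le d\le2\rho\}}+\frac{Cd^{\,n-1}}L\mathbf 1_{\{d\le2\rho\}}\le\frac{Cd^{\,n-1}}L\mathbf 1_{\{d\le2\rho\}}.$$
Summing (3.3) over $s$ therefore gives
$$NA_j^{(n-1)/n}\le C\int_{\{d\le2\rho_j\}}(d/\rho_j)^{n-1}.\tag{3.4}$$

*Third part: all scales.* Since $n\ge2$, the integrands in (3.4) form a geometric series in $j$ whose sum is bounded pointwise by a constant. Hence
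$$NS_m\le C\operatorname{vol}\{d\le2\rho_m\}\le4^nC\operatorname{vol}\{d\le\rho_m\}.$$
For the last inequality, take a maximal disjoint subfamily of the balls $B(y_i,\rho_m)$. The concentric balls of radius $4\rho_m$ cover $\{d\le2\rho_m\}$. Taking the infimum over spread sequences proves (3.1).

By concavity and (3.1),
$$S_m^{1/n}-S_{m-1}^{1/n}\ge\frac{S_m-S_{m-1}}{nS_m^{(n-1)/n}}=\frac1n\Big(\frac{A_m}{S_m}\Big)^{(n-1)/n}\ge c.$$
Thus $S_m\ge cm^n$, and (3.1) gives $A_m\ge cm^n$.

A spread sequence of length $2^m$, $m\ge1$, has diameter $D\ge\rho_m/2$. Its balls $B(y_i,\rho_m)$ thus lie in one ball of radius $3D$, so $D^n\ge c2^mm^n$. For general $N$, apply this to the first $2^{\lfloor\log_2N\rfloor}$ points. □

LEMMA 3.3. *Let $0<\epsilon\le1/2$, and let $y_1,\dots,y_N$ lie in a ball $B$ and satisfy $b\|y_i-y_j\|^p\ge\epsilon|i-j|$. Then $(N+1)\epsilon\le C\Theta_p(\epsilon)$, where $C$ depends only on $n,p,b,B$.*

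*Proof.* Since $\epsilon\le C\Theta_p(\epsilon)$, we may assume $N\ge2$. For $p<n$, use the pair $y_1,y_N$. For $p>n$, the points are $(\epsilon/b)^{1/p}$-separated, so $N\le C\epsilon^{-n/p}$.

For $p=n$, the points $(b/\epsilon)^{1/n}y_i$ are spread, and Lemma 3.2 gives $N(\log N)^n\le C/\epsilon$. Either $N\le\epsilon^{-1/2}$ or $\log N\ge\frac12\log(1/\epsilon)$, and the bound follows in both cases. □

### 3.2. Main results.

THEOREM 3.4. *Let Assumption 2 (i) hold, and let $0<\epsilon\le1/2$. Every $\epsilon$-sequence in $B$ satisfies*
$$\Omega\le C\Theta_p(\epsilon),\qquad\limsup_kR(x^k)\le C\Theta_p(\epsilon).$$
*The constant depends only on $n,p,b,B$. In particular, it does not depend on $f$.*

*Proof.* Lemmas 3.1 and 3.3 give the first bound. The second follows from (2.2). □

For vanishing errors, boundedness of the iterates need not be assumed.

THEOREM 3.5. *Suppose that on every ball $\Psi(x,y)\le b\|x-y\|^n$ for some $b$, and that $\epsilon_k\to0$. Then every accumulation point of an approximate sequence is stationary.*

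*Proof.* If there is an accumulation point, $\alpha=\liminf f(x^k)$ is finite. Suppose that some real $\beta$ satisfies $\alpha<\beta\le\limsup f(x^k)$. Choose a ball containing the compact set $\{f\le\beta\}$. For every small $\epsilon>0$, Lemmas 3.1 and 3.3 give $\beta-\alpha\le C\Theta_n(\epsilon)$, with $C$ independent of $\epsilon$. This is impossible. So $f(x^k)$ converges, and Lemma 2.2 applies. □

## 4. Optimality of the bounds.

Throughout this section $\lambda_k=1$. In each example, the iterates use their errors to climb a set of fixed points. They then descend a smooth slope and return to their starting point.

### 4.1. Staircases.

DEFINITION 4.1. *A* staircase *of order $q>1$ and height $\delta>0$ consists of a compact set $K\subset B(0,2)$ containing $\pm e_2$ and a function $v:K\cup\{|x_2|\ge1\}\to[-\delta,\delta]$ such that $v=\pm\delta$ on $\{\pm x_2\ge1\}$ and*
$$|v(x)-v(y)|\le\|x-y\|^q.\tag{4.1}$$
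*It has* mesh *$h$ if $K$ contains a finite chain from $-e_2$ to $e_2$ with steps of length at most $h$.*

The proof of the next lemma is given in Section 7.

LEMMA 4.2. *For $q>1$ and $0<h\le1/2$, there is a staircase of order $q$, mesh $h$ and height at least $c\,\Theta_q(h^q)$, where $c$ depends only on $n,q$.*

After scaling down $v$, we may and shall assume that $w:=\delta^{1/q}\le1/2$. Put $z(t)=5e_1+te_2$, and define
$$\Gamma=K\cup[e_2,z(1)]\cup[z(1),z(-1)]\cup[z(-1),-e_2],\qquad J=\{z(t):|t|<w\}.$$
Then $J\subset\Gamma\subset B(0,6)$. Fix a $C^\infty$ function $T$ with $T(t)=\pm1$ for $\pm t\ge1$ and $T'>0$ on $(-1,1)$.

We use the following case of Whitney's extension theorem [14, Chapter VI, Theorem 4]. A function on a closed set that satisfies $|v|\le1$ and (4.1) has an extension $W$ with $\|W\|_q\le C(n,q)$ that is *flat* on the set, meaning that its derivatives of orders $1\le j<q$ vanish there.

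LEMMA 4.3. *There is a function $g$ with $\|g\|_q\le C(n,q)$ that equals $v$ on $K$, is flat on $\Gamma\setminus J$, and equals $\delta T(x_2/w)$ on $\{x_1\ge4\}$.*

*Proof.* Extend $v$ to $\{x_1\ge3,\ |x_2|\ge w\}$ by $\delta\operatorname{sign}x_2$. The new points are at distance at least $1$ from $K$, and at least $2w$ from the points outside $K$ that carry the opposite value. Since $2\delta\le(2w)^q\le1$, inequality (4.1) persists. The enlarged domain is closed and contains $\Gamma\setminus J$. Let $W$ be a Whitney extension from it.

The function $P(x)=\delta T(x_2/w)$ satisfies $\|P\|_q\le C$, because $\delta=w^q$. On $\{x_1\ge3,\ |x_2|\ge w\}$ it is flat and equals $W$. Take $g=W+\chi(x_1)(P-W)$, where $\chi$ is smooth, equal to $0$ on $(-\infty,3]$ and equal to $1$ on $[4,\infty)$. □

LEMMA 4.4. *Let Assumptions 2 hold with $B=B(0,6)$, and let $q\ge p$. Put $f_0=\mu g$, where $\mu>0$ is small enough in terms of $n,p,q,a$. For $x\in\Gamma$ define*
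$$E(x)=\min_{y\in\Gamma}\{f_0(y)+\Psi(x,y)\}.$$

*(i) If $x\in\Gamma\setminus J$, then $E(x)=f_0(x)$, and $f_0(x')+\Psi(x,x')\le E(x)+2b\|x-x'\|^p$ for all $x'\in\Gamma$.*

*(ii) If $x=z(t)\in J$, then $E(x)<f_0(x)$, and every minimizer is a point $z(t')$ with $t-w/2\le t'<t$.*

*(iii) If $\Psi(x,y)=b\|x-y\|^p$ everywhere, then $E(x)$ is also the minimum over $y\in\mathbb R^n$.*

*Proof.* By flatness and Taylor's formula, we can choose $\mu\le2^{-p-1}a$ so that $\sup f_0-\inf f_0<a$ and
$$|f_0(y)-f_0(x)|\le a\min\{1,\|x-y\|^q\}\le a\|x-y\|^p\qquad(x\in\Gamma\setminus J,\ y\in\mathbb R^n).$$
This proves (i), and also (iii) for $x\notin J$.

Let $x=z(t)\in J$. Since $T'(t/w)>0$ and $p>1$, a small decrease of $t$ shows that $E(x)<f_0(x)$. Suppose that $y\in\Gamma$ satisfies $f_0(y)+\Psi(x,y)\le f_0(x)$. Then $a\|x-y\|^p<a$, so $y_1>4$. Consequently
$$a\|x-y\|^p\le2\mu\delta\le a(w/2)^p.$$
Hence $y=z(t')$ with $|t'-t|\le w/2$. A minimizer has $f_0(y)<f_0(x)$, so $t'<t$. This proves (ii).

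In case (iii), the same distance estimate holds for $y\in\mathbb R^n$. Replacing $y$ by $z(y_2)\in\Gamma$ preserves $f_0(y)$ and does not increase $\Psi(x,y)$. □

Fix also a smooth convex coercive function $H\ge0$ that vanishes on $B(0,6)$ and has bounded derivatives of every positive order. In case (iii), the objective $f=f_0+H$ is inf-compact, and its subproblem at $x\in\Gamma$ has optimal value $E(x)$.

### 4.2. Periodic iterations.

THEOREM 4.5. *Let Assumptions 2 hold and let $\epsilon>0$ be small enough. The constants below do not depend on $\epsilon$.*

*(i) There are a Lipschitz inf-compact $f$ and a periodic $\epsilon$-sequence in $B$ with*
$$\Omega\ge c\,\Theta_p(\epsilon),\qquad\limsup_kR(x^k)\ge c\,\Theta_p(\epsilon).$$

*(ii) Let $\Psi=\|x-y\|^p$ and $q\ge p$. There are an inf-compact $f$ with $\|\nabla f\|_{q-1}\le C$ and a periodic $\epsilon$-sequence in $B$ with*
$$\Omega\ge c\,\Theta_q(\epsilon^{q/p}),\qquad\limsup_k\|\nabla f(x^k)\|\ge c\,\Theta_q(\epsilon^{q/p})^{1-1/q}.$$

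*Proof.* A similarity reduces the problem to $B=B(0,6)$, changing only the constants. In case (i), put $q=p$. Take the staircase of Lemma 4.2 with $h=(\epsilon/4b)^{1/p}$, so that $\delta\ge c\,\Theta_q(\epsilon^{q/p})$.

*First part: a cycle on $\Gamma$.* Call a move from $x$ to $x'$ in $\Gamma$ *allowed* if
$$f_0(x')+\Psi(x,x')\le E(x)+\epsilon/2.$$
By Lemma 4.4 (i), every move of length at most $h$ starting in $\Gamma\setminus J$ is allowed. We can therefore go from $-e_2$ through $K$ to $e_2$, along $\Gamma$ to $z(w)$, and then to some $z(t)$ with $w/2<t<w$.

While in $J$, move to a minimizer in the definition of $E$. Each such move decreases $t$, by at most $w/2$. If the sequence stays in $J$ forever, it converges to a point where $E=f_0$, because $E$ is continuous. By Lemma 4.4 (ii), that point is $z(-w)$, and by continuity a direct move to it is eventually allowed. In either case we reach $t\le-w$ after finitely many moves. We then return along $\Gamma$ to $-e_2$.

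This cycle contains $\pm e_2$, so its periodic repetition has $\Omega\ge2\mu\delta$. It also contains a point $\bar x=z(t)$ with $|t|\le w/2$. Let $c_0=\min_{[-3/4,3/4]}T'>0$. Then
$$\|\nabla f_0(\bar x)\|\ge\mu c_0\delta^{1-1/q}.$$
When $q=p$, comparison with $z(t-sw)$ for a small fixed $s\le1/4$ gives
$$f_0(\bar x)-E(\bar x)\ge(\mu c_0s-bs^p)\delta\ge c\delta.\tag{4.2}$$

*Second part: the objective on $\mathbb R^n$.* For (ii), take $f=f_0+H$.

For (i), uniform continuity provides $r>0$ such that $f_0(y)+\Psi(x,y)\ge E(x)-\epsilon/2$ whenever $x\in\Gamma$ and $\operatorname{dist}(y,\Gamma)\le r$. Put
$$f=f_0+(a/r)\operatorname{dist}(\cdot,\Gamma).$$
If $\operatorname{dist}(y,\Gamma)>r$, then $f(y)>f_0(y)+a>f_0(x)\ge E(x)$. So the subproblem at any $x\in\Gamma$ has optimal value between $E(x)-\epsilon/2$ and $E(x)$. Allowed moves therefore satisfy (1.2) with error $\epsilon$, and (4.2) gives $R(\bar x)\ge c\delta$. □

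COROLLARY 4.6. *Let $n=2$ and $\Psi=\|x-y\|^2$, and fix a ball $B$ and $L>0$. Consider all inf-compact $f$ with $L$-Lipschitz gradient and all their $\epsilon$-sequences in $B$. For small $\epsilon$,*
$$\frac c{\log(1/\epsilon)}\le\sup\,\limsup_k\|\nabla f(x^k)\|\le\frac C{\log(1/\epsilon)}.$$

*Proof.* The descent lemma gives $R(x)\ge\|\nabla f(x)\|^2/(2L+4)$, so Theorem 3.4 gives the upper bound. For the lower bound, use Theorem 4.5 (ii) with $q=2$, scaling down $\mu$ and $H$ so that $\nabla f$ is $L$-Lipschitz. □

### 4.3. Nonsummable errors.

For $p<n$, one objective serves for all tolerances. We use Assouad's generalized von Koch curves [1, §4]: for $1<q<n$ there is a map $\gamma:[0,1]\to\mathbb R^n$ with
$$C^{-1}|s-t|\le\|\gamma(s)-\gamma(t)\|^q\le C|s-t|.\tag{4.3}$$

THEOREM 4.7. *Let $\Psi=\|x-y\|^p$ and $1<p\le q<n$. There is an inf-compact $f$ with $\nabla f\in\mathrm{Lip}(q-1)$ such that, whenever $\sum\epsilon_k^{q/p}=\infty$, some bounded approximate sequence with errors $(\epsilon_k)$ has an accumulation point at which $\nabla f\ne0$.*

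*Proof.* Restrict $\gamma$ to the subarc between two points realizing its diameter. After an affine change of parameter and a similarity, $\gamma(0)=-e_2$, $\gamma(1)=e_2$, and $K=\gamma([0,1])$ has diameter $2$. Thus $K\subset B(0,2)$, and $K$ meets $\{|x_2|\ge1\}$ only at $\pm e_2$.

Set $v(\gamma(t))=\delta T(4t-2)$. The set $\gamma([1/4,1])$ is at positive distance from $\{x_2\le-1\}$, and $\gamma([0,3/4])$ is at positive distance from $\{x_2\ge1\}$. Together with (4.3), this shows that $v$ defines a staircase of order $q$ when $\delta$ is small. Fix such a $\delta$, and take $f=f_0+H$ with $a=b=1$.

Replacing $\epsilon_k$ by $\min\{\epsilon_k,w/2\}$ preserves the divergence of $\sum\epsilon_k^{q/p}$. The series $\sum\epsilon_k$ and $\sum\epsilon_k^{1/p}$ then diverge as well.

By Lemma 4.4 (i), a step in $\Gamma$ from $\Gamma\setminus J$ is admissible at time $k$ if its length is at most $(\epsilon_k/2)^{1/p}$. By (4.3), such a step can advance the parameter of $\gamma$ by $c\epsilon_k^{q/p}$. Hence, from any starting time, $K$ and the straight pieces of $\Gamma\setminus J$ can each be traversed in finitely many steps.

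At a point $z(t)$ with $-w<t\le w$, choose an exact minimizer $z(t')$ with $t-w/2\le t'\le t$, and move to $z(t'-\epsilon_k/p)$. This step has length at most $w\le1/2$ and stays in $\Gamma$. Compared with the exact step, it does not increase $f$, and it increases $\Psi$ by at most $\epsilon_k$. It is therefore admissible. After finitely many such steps $t\le-w$, and one of the points visited has $|t|\le w/2$.

We can thus go around $\Gamma$ infinitely often. The sequence has an accumulation point in $\{z(t):|t|\le w/2\}$, where $\nabla f\ne0$. □

COROLLARY 4.8. *Let $\Psi=\|x-y\|^p$ with $p>1$, and let $\epsilon_k\to0$. All accumulation points of all approximate sequences are stationary, for every continuous inf-compact $f$, if and only if $p\ge n$ or $\sum\epsilon_k<\infty$.*

*Proof.* Combine Lemma 2.2, Theorem 3.5, and Theorem 4.7 with $q=p$. □

REMARK 2. *The choice $p=q=2$, $n\ge3$, $\epsilon_k=1/k$ contradicts the case $\lambda^*>0$ of [7, Theorem 3.9]. For small $\mu$, every subproblem in this example is strongly convex. Taking $q$ close to $n$ and $\epsilon_k=k^{-2/q}$ gives counterexamples of class $C^{n-1,\alpha}$ for every $\alpha<1$.*

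## 5. Applications.

Lemma 3.2 also determines what happens at $\alpha=1$.

### 5.1. Near-critical values at the critical smoothness.

We need Yomdin's estimate for polynomials [17]; see also [10]. If $P$ has degree at most $m$ and $Q\subset\mathbb R^n$ is a cube of side $\ell$, then $P(\{x\in Q:\|\nabla P(x)\|\le s\})$ can be covered by $C(n,m)$ intervals of length $s\ell$.

THEOREM 5.1. *Let $n\ge2$, let $Q\subset\mathbb R^n$ be a cube, and let $M>0$. For $\|f\|_n\le M$, put $Z=\{x\in Q:\|\nabla f(x)\|\le\eta\}$. For small $\eta$,*
$$c(\log1/\eta)^{-n}\le\sup_{\|f\|_n\le M}\operatorname{meas}f(Z)\le C(\log1/\eta)^{-n},$$
*with constants depending only on $n,Q,M$. The upper bound also holds for the $\eta^2$-neighborhood of $f(Z)$.*

*Proof.* As in the classical proof of Sard's theorem, we separate points by their order of vanishing. Let $D_j(x)$ be the largest absolute value of a partial derivative of $f$ of order $j$ at $x$. Put $\eta_1=\eta$, $\eta_{j+1}=\eta_j^{1/(4n)}$ and $\tau=\eta_{n-1}$. Then $Z$ is covered by the sets
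$$Z_0=\{x\in Z:D_j(x)\le\eta_j\text{ for }1\le j\le n-1\},$$
$$Z_j=\{x\in Z:D_j(x)\le\eta_j,\ D_{j+1}(x)>\eta_{j+1}\},\qquad1\le j\le n-2.$$

*First part: the set $Z_0$.* Taylor's formula gives $|f(x)-f(y)|\le C_1(\tau+\|x-y\|^n)$ on $Z_0$, with $C_1\ge1$. Choose a maximal family of values $f(y_1)<\dots<f(y_N)$, with $y_i\in Z_0$, whose consecutive gaps are at least $2C_1\tau$. Then $\|y_i-y_j\|^n\ge\tau|i-j|$. The set $f(Z_0)$ is covered by $N$ intervals of length $4C_1\tau$. By Lemma 3.3, their total length is at most $C\Theta_n(\tau)\le C\Theta_n(\eta)$.

*Second part: the other sets.* Divide $Q$ into equal cubes of side $\ell$, where $\ell\le\eta^{1/(n-1)}\le2\ell$. On each small cube, a Taylor polynomial $P$ of degree $n-1$ satisfies $|f-P|\le C\ell^n$ and $\|\nabla f-\nabla P\|\le C\ell^{n-1}$. By Yomdin's estimate, the values of $f$ on the part of $Z$ in that cube are covered by $C$ intervals of length $C\ell^n$. It remains to bound the total volume of the cubes that meet $Z_j$.

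Write $s=\eta_{j+1}$, so that $\eta_j\le s^4$ and $\ell\le s^4$. For small $\eta$, each cube meeting $Z_j$ lies in one of the finitely many sets
$$\{x\in Q:|u(x)|\le Cs^4,\ |\partial_iu(x)|\ge s/2\},\tag{5.1}$$
where $u$ is a partial derivative of $f$ of order $j$. Here we used that $u$ and $\partial_iu$ are Lipschitz.

Cut each segment crossing $Q$ parallel to $e_i$ into at most $C/s$ intervals of length at most $cs$. On an interval meeting (5.1), $|\partial_iu|\ge s/4$ throughout, so (5.1) occupies length at most $Cs^3$ in it. By Fubini's theorem, (5.1) has volume at most $Cs^2\le C\tau^2\le C\Theta_n(\eta)$.

This proves the upper bound. Every covering interval used has length at least $c\eta^2$, so the bound extends to the $\eta^2$-neighborhood.

*Third part: sharpness.* Take $g$ from Lemmas 4.2 and 4.3, with $q=n$ and mesh $h$. Its gradient is Lipschitz and vanishes on $K$. Hence $\|\nabla g\|\le Ch$ on the polygonal path through the chain. Along this path, $g$ takes every value in $[-\delta,\delta]$, and $\delta\ge c(\log1/h)^{-n}$. Rescale the variable and the function by fixed factors to fit $Q$ and $M$, and take $h=c\eta$. □

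COROLLARY 5.2. *Let $f$ be locally of class $C^{n-1,1}$, and suppose that on every ball $\Psi(x,y)\le b\|x-y\|^2$ for some $b$. For small $\epsilon$, all $\epsilon$-sequences in a fixed ball satisfy $\Omega\le C(\log1/\epsilon)^{-n}$. For $\Psi=\|x-y\|^2$ and $\lambda_k=1$, this order is attained by a family of objectives with uniformly bounded $\|\nabla f\|_{n-1}$.*

*Proof.* Let $\liminf f(x^k)<t<\limsup f(x^k)$, and choose a large $k$ with $f(x^k)<t\le f(x^{k+1})$. By (2.2), $R(x^k)<\epsilon$ and $t-f(x^k)\le\epsilon$. Testing the definition of $R$ with a steepest descent step of length $\sqrt\epsilon$ gives $\|\nabla f(x^k)\|\le C\sqrt\epsilon$. Now apply Theorem 5.1, with $\eta=C\sqrt\epsilon$ and $C\ge1$, to $f$ multiplied by a smooth cutoff. Sharpness is Theorem 4.5 (ii) with $p=2$ and $q=n$. □

### 5.2. EM-type algorithms with inexact M-steps.

Let $f$ be the negative log-likelihood of a model with parameter in $\mathbb R^n$. Let $\Psi(x,y)$ be the Kullback–Leibler divergence between the conditional laws of the complete data at the parameters $x$ and $y$. As shown in [8], the M-step at $x$ maximizes $-f(y)-\Psi(x,y)$, up to a term independent of $y$. An M-step solved to accuracy $\epsilon_k$ is thus (1.2) with $\lambda_k=1$.

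Assume that $f$ is continuous and inf-compact and that $\Psi$ is $C^2$. Since $\Psi$ is nonnegative and vanishes on the diagonal, $\Psi\le b\|x-y\|^2$ on each ball. For iterates in a fixed ball, the limiting oscillation of the log-likelihood is therefore $O((\log1/\epsilon)^{-n})$ in two cases:

- when $n=2$, by Theorem 3.4;
- when $f$ is locally $C^{n-1,1}$, by Corollary 5.2.

Conversely, each quadratic example of Section 4 is an EM algorithm, for an artificial model. Add a constant so that $f>0$. Let the complete data consist of independent variables $U\sim\mathrm{Bernoulli}(e^{-f(x)})$ and $V\sim\mathcal N(x,\frac12I)$, and suppose that only $U=1$ is observed. The expected complete log-likelihood is then $-f(y)-\|x-y\|^2$ plus a constant. So the logarithmic bound is sharp among EM algorithms. With three or more parameters and a $C^{1,1}$ log-likelihood, any nonsummable sequence of M-step tolerances can permit a nonstationary accumulation point.

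## 6. Conclusion.

For regularization of order $p>1$ in dimension $n\ge2$, we have found the worst-case effect of approximate proximal steps up to constant factors. It is a power of the tolerance for $p>n$, logarithmic for $p=n$, and does not vanish for $p<n$. The lower bounds allow the worst admissible choice of iterates, and the objectives in Theorems 4.5 and 5.1 depend on the tolerance. They make no claim about random errors or about a particular inner solver.

## 7. Appendix. Proof of Lemma 4.2.

The construction is a Peano curve with gaps, in the manner of Osgood [12] and Whitney [16].

A *block* of height $V$ consists of a box $\prod_i[0,\ell_i]$, a compact subset $K$ of it, and a function $v:K\to[0,V]$ satisfying (4.1). We require $K$ to contain a chain, with steps at most $\sqrt n$, from the entry corner $0$ to the exit corner $\ell=(\ell_1,\dots,\ell_n)$. We also require $v(0)=0$ and $v(\ell)=V$. The unit cube, with $K$ consisting of these two corners, is a block of height $1$.

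*Tripling a block.* Choose an axis $i$ and a gap $\Delta\ge(3V)^{1/q}$. Let $\sigma$ replace $x_j$ by $\ell_j-x_j$ for every $j\ne i$. For $s=0,1,2$, take the image of the block under
$$x\mapsto\sigma^s(x)+s(\ell_i+\Delta)e_i,$$
with values $v+sV$. The exit corner of each of the first two copies faces the entry corner of the next. Join them by segments of length $\Delta$ parallel to $e_i$, carrying the constant values $V$ and $2V$.

To check (4.1), consider one copy together with its adjacent segments. Projection onto the box of that copy is nonexpansive and sends each segment to a corner with the same value. So (4.1) holds on this set. Two points that lie in no common set of this kind have $i$th coordinates differing by at least $\Delta$, while their values differ by at most $3V\le\Delta^q$. We thus obtain a block of height $3V$, with $\ell_i$ replaced by $3\ell_i+2\Delta$.

*Iteration.* Start from the unit cube. In round $l=1,\dots,m$, triple once along each axis, with $\Delta=3^{nl/q}$. The result is a cubic block of height $3^{nm}$ and side
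$$s_m=3^m\Big(1+2\sum_{l=1}^m3^{l(n/q-1)}\Big)\le\begin{cases}C3^m,&q>n,\\ (2m+1)3^m,&q=n,\\ C3^{nm/q},&q<n.\end{cases}\tag{7.1}$$

*Normalization.* Apply a similarity of ratio $r=2/(\sqrt n\,s_m)$ taking the entry and exit corners to $-e_2$ and $e_2$. The cube now lies in $B(0,1)$, and the mesh is $2/s_m\le2\cdot3^{-m}$. Multiply the values by $(r/\sqrt n)^q$ and center them, so that they range from $-\delta$ to $\delta$, where
$$\delta=\tfrac12(2/n)^q\,3^{nm}s_m^{-q}.$$

For a vector $u$ with nonnegative coordinates, $\sum u_i\ge\|u\|$. Hence every point $x$ of the transformed cube satisfies $1\pm x_2\ge\|x\pm e_2\|/\sqrt n$. The factor $n^{-q/2}$ in the values therefore ensures that (4.1) persists when $v$ is extended by $\pm\delta$ to $\{\pm x_2\ge1\}$.

Finally, choose the least $m$ with $2\cdot3^{-m}\le h$. In each of the three cases, (7.1) gives $\delta\ge c\,\Theta_q(h^q)$. □
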